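# Sharp corrections to the independence bound for ordinal outcomes under total positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

For positively associated potential outcomes, Lu, Zhang and Ding (2020) suggested bounding the relative treatment effect $\gamma=\mathrm{pr}\{Y(1)>Y(0)\}-\mathrm{pr}\{Y(1)<Y(0)\}$ from below by its value $\gamma_I$ under independence. We determine how far this bound can fail when the joint distribution is totally positive of order two. For every number of categories $J\ge3$ and every $\gamma_I\ge0$, we give the smallest possible $\gamma$ in closed form. It always exceeds or equals $2\sqrt{\gamma_I}-1$. We then allow any number of arms, under multivariate total positivity. If a set of order comparisons holds with probability $\pi_I\ge1/2$ under independence, it holds for a fraction at least $\sqrt{2\pi_I-1}$ of the units. For comparisons forming a rooted tree, such as a monotone dose response or one arm being best, we also bound this fraction from above. Both multi-arm bounds are sharp as $J\to\infty$.

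## 1. Causal inference with positively dependent ordinal outcomes

Many trials record their outcome on an ordered scale $0,\ldots,J-1$, with larger values being better. Let $Y(1)$ and $Y(0)$ be the potential outcomes of a randomly chosen unit under treatment and control. Write $p_{kl}=\mathrm{pr}\{Y(1)=k,Y(0)=l\}$, with margins $p_{k+}$ and $p_{+l}$. The parameters

$$
\tau=\mathrm{pr}\{Y(1)\ge Y(0)\},\qquad \eta=\mathrm{pr}\{Y(1)>Y(0)\},\qquad \gamma=\tau+\eta-1
$$

use only the order of the categories, but an experiment generally does not identify them. It does identify the values $\tau_I,\eta_I,\gamma_I$ obtained by replacing $p_{kl}$ with $p_{k+}p_{+l}$. These Mann–Whitney parameters compare two different units, and $\gamma_I$ can have the opposite sign to $\gamma$. This reversal is known as Hand's paradox (Hand, 1992; Fay et al., 2018).

Lu et al. (2020) found the sharp bounds $\gamma_L$ and $\gamma_U$ on $\gamma$ given the margins. Since negative association is implausible for two outcomes of one unit, they recommended reporting $[\gamma_I,\gamma_U]$. Lu et al. (2018) made the same proposal for $\tau$ and $\eta$. Mandel and Rodan (2026) showed by examples that positive regression dependence does not imply $\tau\ge\tau_I$ or $\eta\ge\eta_I$. They introduced a sufficient condition, diagonal tail dominance, and cautioned that it is strong. Frandsen and Lefgren (2021) bounded the distribution of treatment effects under mutual stochastic monotonicity, and He and Li (2026) identified the three parameters under a given copula. To our knowledge, the worst-case error of the independence bound under total positivity has not been determined.

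We assume that the probability matrix is *totally positive of order two* (TP2):

$$
p_{kl}\,p_{k'l'}\ge p_{kl'}\,p_{k'l}\qquad(k<k',\ l<l').
$$

This is the strongest of Lehmann's (1966) notions of positive dependence. It holds under independence, under rank preservation, and for discretized normal variables with nonnegative correlation. Our first problem is

$$
\text{minimize }\gamma\text{ over all TP2 }J\times J\text{ probability matrices with a given value of }\gamma_I .
$$

Its solution is the best possible correction to a reported $\gamma_I$. Throughout, sharpness refers to a given independence value, and bounds using the entire margins can be tighter. Our second problem is the analogous one for several arms and several simultaneous comparisons.

Section 2 states the bounds, Section 3 discusses inference, and Section 4 gives two examples. The Supporting Information contains all proofs.

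## 2. Main results: Sharp corrections to the independence bound

### 2.1. Notation

For $J\ge3$ and $0\le x\le1$, define

$$
c_J=\begin{cases}\dfrac{J-1}{J+1},&J\text{ odd},\\[2mm]\dfrac{J(J-2)}{J^2-2},&J\text{ even},\end{cases}
\qquad
\ell_J(x)=1-\frac{2(1-x)}{1+\sqrt{1-c_J(1-x)}}.
$$

The function $\ell_J$ is increasing. Replacing $c_J$ by its limit $1$ shows that $\ell_J(x)\ge2\sqrt x-1$.

With $K\ge2$ arms, let $Y=(Y(0),\ldots,Y(K-1))$ have probability mass function $p$. A nonnegative function $p$ is *multivariate totally positive of order two* (MTP2) if

$$
p(x)p(y)\le p(x\vee y)\,p(x\wedge y)\quad\text{for all }x,y,
$$

where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. For $K=2$ this is TP2. It holds, for instance, if the potential outcomes are independent given a scalar latent trait and each increases with the trait in the likelihood ratio order (Karlin and Rinott, 1980). We call $p$ *rank preserving* if its support is totally ordered coordinatewise. Every such $p$ is MTP2.

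Let $\prec$ denote either $\le$ or $<$, fixed throughout. Let $G$ be a directed acyclic graph on the arms with at least one edge, and put

$$
\mathcal E=\{x:\ x_a\prec x_b\text{ for every edge }a\to b\},\qquad \pi=\mathrm{pr}(Y\in\mathcal E).
$$

Let $\pi_I$ be the probability of $\mathcal E$ under the product of the $K$ margins. For the single edge $0\to1$, the parameter $\pi$ is $\tau$ or $\eta$.

We call $G$ a *rooted tree* if one arm, the root, has no outgoing edge and every other arm has exactly one. If $a\to b$, then $a$ is a *child* of $b$. The *subtree* of $a$ consists of $a$ and all arms with a directed path to $a$. Let $d_a$ be its size, and let $H=\prod_a d_a$. Three common hypotheses have this form.

| Hypothesis about a unit | $H$ |
|---|---|
| Its response is monotone over $K$ doses | $K!$ |
| A specified arm is its best | $K$ |
| Its response rises to a specified peak and then falls, with $i$ doses before the peak and $j$ after | $K\,i!\,j!$ |

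A small example shows why a correction is needed. Take $J=3$, $p_{01}=p_{21}=1/4$ and $p_{22}=1/2$. This matrix is rank preserving and has $\gamma=0$, yet $\gamma_I=3/8-1/4=1/8$. By Corollary 1 below, no TP2 matrix with three categories and $\gamma\le0$ has a larger $\gamma_I$.

### 2.2. Main theorems, corollaries and remarks

We begin with two arms.

**Theorem 1.** *Let $J\ge3$. Every TP2 probability matrix satisfies*

$$
\gamma_I-\gamma\le c_J\Big(\frac{1-\gamma}{2}\Big)^2. \tag{1}
$$

*For every $x\in[0,1]$, the minimum of $\gamma$ over TP2 matrices with $\gamma_I=x$ is $\ell_J(x)$, and a rank-preserving matrix attains it.*

Because the extremal matrices preserve ranks, no stronger assumption that still admits all rank-preserving matrices can improve the bound. Exchanging the arms gives $\gamma\le-\ell_J(-\gamma_I)$ when $\gamma_I\le0$. Theorem 1 also gives the exact threshold for Hand's paradox.

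**Corollary 1.** *Let $J\ge3$. Under TP2, $\gamma_I>c_J/4$ implies $\gamma>0$. Every value of $\gamma_I$ in $[0,c_J/4)$ occurs for a TP2 matrix with $\gamma<0$.*

The thresholds for $J=3,\ldots,7$ are $1/8$, $1/7$, $1/6$, $3/17$ and $3/16$. Their limit is $1/4$.

The next proposition shows that the failure of $\gamma\ge\gamma_I$ is not confined to special margins. The one after it treats $\tau$ and $\eta$.

**Proposition 1.** *For $J\ge3$ and any strictly positive margins, some TP2 matrix with these margins has $\gamma<\gamma_I$.*

**Proposition 2.** *For $J\ge2$, every TP2 probability matrix satisfies*

$$
2\tau_I\le1+\tau^2-\frac{(1-\tau)^2}{J-1},\qquad
2\eta_I\le1+\eta^2-\frac{(1-\eta)^2}{J}.
$$

*Each inequality is attained by a rank-preserving matrix for every value of $\tau$, respectively $\eta$, in $[0,1]$.*

With several arms, one might expect the errors of the individual comparisons to accumulate. In fact, one bound holds for every graph.

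**Theorem 2.** *If $p$ is MTP2, then for every $K$, $J$ and $G$,*

$$
\pi_I\le\frac{1+\pi^2}{2}. \tag{2}
$$

*Thus $\pi\ge\sqrt{2\pi_I-1}$ whenever $\pi_I\ge1/2$. For every $G$ and every $\pi\in[0,1]$, rank-preserving distributions approach equality in (2) as $J\to\infty$.*

The proof reduces (2) to a correlation inequality of Ruozzi (2012). For rooted trees, a different argument gives the opposite boundary.

**Theorem 3.** *Let $G$ be a rooted tree. If $(Y(a),Y(b))$ is TP2 for every edge $a\to b$, in particular if $p$ is MTP2, then*

$$
\pi_I\ge\frac{K\pi^{K-1}-(K-1)\pi^K}{H}. \tag{3}
$$

*The closure of the set of pairs $(\pi,\pi_I)$, over all $J$ and all MTP2 distributions, is exactly the subset of $[0,1]^2$ defined by (2) and (3).*

The right side of (3) increases from $0$ to $1/H$. It therefore gives a nontrivial upper bound on $\pi$ whenever $\pi_I<1/H$. Reversing the outcome scale covers trees directed away from the root, such as the hypothesis that every treatment beats control. We do not determine the lower boundary for general graphs.

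**Remark 1.** Without a dependence assumption, $\pi$ can be $0$ while $\pi_I$ is arbitrarily close to $1$. Take $m$ disjoint edges and choose one uniformly. Set $(Y(a),Y(b))=(2,1)$ on that edge and $(0,3)$ on the others. Then $\pi=0$ and $\pi_I=(1-m^{-2})^m$.

**Remark 2.** Positive regression dependence does not imply (2), even for two arms. Let $Y(0)$ be uniform on $\{1,\ldots,m\}$. Using an independent coin, set $Y(1)=m$ with probability $v\in(0,1)$ and $Y(1)=Y(0)-1$ otherwise. Then $Y(1)$ is stochastically increasing in $Y(0)$ and $\tau=v$, but $\tau_I\to(1+v)/2$ as $m\to\infty$.

## 3. Estimation and inference

In a randomized experiment, we estimate $\gamma_I$ and $\pi_I$ by substituting the sample proportions for the margins. Our lower bounds are nondecreasing in these parameters, so confidence limits transfer directly. Suppose that $L$ is a lower confidence limit for $\gamma_I$. Under TP2, the limit equal to $\ell_J(L)$ when $L\ge0$, and to $-1$ otherwise, covers $\gamma$ at least as often as $L$ covers $\gamma_I$.

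If total positivity is assumed only given covariates, the correction must be applied within each stratum and then averaged. Correcting after averaging is not justified, because a mixture of MTP2 distributions need not be MTP2.

## 4. Applications

### 4.1. A prevention trial

For the Sexual Assault Resistance Education trial, with $J=6$, Lu et al. (2020) reported $\widehat\gamma_I=0.387$ and a lower confidence limit of $0.315$. By Proposition 1, TP2 does not justify $0.387$ as a lower bound at the estimated margins. Theorem 1 replaces the two numbers by $0.30$ and $0.20$. The conclusion that the program helps more participants than it harms therefore holds under TP2.

### 4.2. A stroke trial

Mandel and Rodan (2026) analyzed a stroke trial with $J=6$, $\widehat\tau_I=0.672$ and $\widehat\eta_I=0.486$. The assumption-free lower bounds on $\tau$ and $\eta$ are $0.378$ and $0.155$. Under TP2, Proposition 2 raises these estimates to $0.61$ and $0.25$. However, $\widehat\gamma_I=0.158$ is below $3/17$, so this value alone does not determine the sign of $\gamma$. Theorem 1 gives the estimated lower bound $-0.03$.

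---

# Supporting Information

## S1. Overview and notation

Section S2 collects five lemmas. Sections S3–S5 prove the theorems, and Section S6 proves the corollary and the propositions.

Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. For $J\ge3$, let

$$
n=\frac{J-1}{2}\quad(J\text{ odd}),\qquad n=\Big(\frac1{J-2}+\frac1J\Big)^{-1}\quad(J\text{ even}),
$$

so that $c_J=n/(1+n)$. Both choices of $\prec$ have the following properties:

- $u'\le u\prec v\le v'$ implies $u'\prec v'$;
- $u\prec v$ implies $u\le v$;
- $u\not\prec v$ implies $v\le u$.

## S2. Lemmas and their proofs

### S2.1. Two lemmas from the literature

**Lemma 1** (Fortuin et al., 1971; Karlin and Rinott, 1980). *On a finite product of chains, products and marginal sums of MTP2 functions are MTP2. If $Y$ has an MTP2 distribution, and the sets $S_a$ are all lower intervals or all upper intervals, then*

$$
\mathrm{pr}\{Y(a)\in S_a\text{ for all }a\}\ge\prod_a\mathrm{pr}\{Y(a)\in S_a\}.
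$$

The next lemma is a case of Ruozzi's variant of the four functions theorem. We include its proof for completeness.

**Lemma 2** (Ruozzi, 2012). *Let $\mathcal X$ be a finite product of chains. Let $f\ge0$ be a function on $\mathcal X$ and let $g$ be MTP2 on $\mathcal X\times\mathcal X$. If $g(x,y)\le f(x\vee y)f(x\wedge y)$ for all $x,y$, then $\sum g\le(\sum f)^2$.*

*Proof.* Encode each coordinate by its threshold indicators, and extend $f$ and $g$ by zero. This preserves the hypotheses, so we may take $\mathcal X=\{0,1\}^N$. It suffices to show that the hypotheses also survive summation over the last coordinates of $x$ and $y$. The summed $g$ is MTP2 by Lemma 1.

Fix the remaining coordinates $x,y$. For $s,t\in\{0,1\}$, put

$$
g_{st}=g((x,s),(y,t)),\qquad a_s=f(x\vee y,s),\qquad b_s=f(x\wedge y,s),\qquad M=a_1b_0 .
$$

Then $g_{00}\le a_0b_0$, $g_{11}\le a_1b_1$ and $g_{01},g_{10}\le M$. Since $g$ is MTP2, $g_{01}g_{10}\le g_{00}g_{11}\le Ma_0b_1$. If $M>0$, expanding $(M-g_{01})(M-g_{10})\ge0$ gives

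$$
g_{01}+g_{10}\le M+g_{01}g_{10}/M\le a_1b_0+a_0b_1 .
$$

If $M=0$, the left side is zero. In both cases $\sum_{s,t}g_{st}\le(a_0+a_1)(b_0+b_1)$, as required. ∎

### S2.2. Lemma 3 and its proof

This lemma uses the standard comparison of concordant and discordant pairs.

**Lemma 3.** *Let $\phi(k,l)$ be either $\operatorname{sgn}(k-l)$ or $1(l\prec k)-1/2$. Draw cells $(k,l)$ and $(k',l')$ independently from a TP2 probability matrix, and put*

$$
A=\phi(k,l)+\phi(k',l'),\qquad B=\phi(k,l')+\phi(k',l).
$$

*Then $E(B)\le E(A_+)-E(B_-)$.*

*Proof.* We must show that $E(A_+-B_+)\ge0$. Pairs of cells sharing a row or a column have $A=B$. Group the other pairs by the rectangle they span. The rectangle with $k<k'$ and $l<l'$ contributes

$$
2\,(p_{kl}p_{k'l'}-p_{kl'}p_{k'l})(A_+-B_+),
$$

where $A$ and $B$ are evaluated at $(k,l),(k',l')$. The determinant is nonnegative. If $B\le0$, so is the last factor. If $B>0$, then $k\ge l'$ for either choice of $\phi$. Hence $k>l$ and $k'>l'$, so $A=2\max\phi\ge B$. ∎

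### S2.3. Lemma 4 and its proof

**Lemma 4.** *Let $J\ge3$, and let $r_0,\ldots,r_{J-2}$ and $t_0,\ldots,t_{J-1}$ be nonnegative with sums $h$ and $t$. Put $r_{-1}=r_{J-1}=0$, $\lambda_j=r_{j-1}+r_j$ and $\alpha=h+t/2$. Then*

$$
Q:=\frac{t^2}{4}+\frac12\sum_{j=0}^{J-1}\lambda_j^2+\sum_{j=0}^{J-1}\lambda_jt_j\ \ge\ \frac{\alpha^2}{1+n}.
$$

*Proof.* Let $\lambda=\min_j\lambda_j$, so that the last sum is at least $\lambda t$. The $\lambda_j$ with even indices sum to $h$, and so do those with odd indices.

For odd $J$, we use $t^2/4+\lambda t+\lambda^2/2\ge(t+\lambda)^2/4$ and the Cauchy–Schwarz inequality:

$$
Q\ge\frac{(t+\lambda)^2}{4}+\frac{(2h-\lambda)^2}{2(J-1)}\ge\frac{(2\alpha)^2}{4+2(J-1)}=\frac{\alpha^2}{1+n}.
$$

For even $J$, each parity class has $J/2$ members. Applying Cauchy–Schwarz within each class gives

$$
Q\ge\frac{t^2}{4}+\lambda t+\frac{\lambda^2}{2}+\frac{(h-\lambda)^2}{J-2}+\frac{h^2}{J}
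=v^2-\frac{\lambda^2}{2}+\frac{w^2}{J-2}+\frac{(w+\lambda)^2}{J},
$$

where $v=\lambda+t/2$ and $w=h-\lambda$, so that $v+w=\alpha$. For fixed $v$ and $w$, the last expression is concave in $\lambda\in[0,v]$. It therefore suffices to check the endpoints. At $\lambda=0$ it equals $v^2+w^2/n\ge\alpha^2/(1+n)$. At $\lambda=v$ it equals

$$
\frac{v^2}{2}+\frac{w^2}{J-2}+\frac{\alpha^2}{J}\ge\frac{2\alpha^2}{J}\ge\frac{\alpha^2}{1+n},
$$

because $n\ge(J-2)/2$. ∎

### S2.4. Lemma 5 and its proof

Let $F$ be a disjoint union of subtrees of a rooted tree $G$. Call a family of outcome vectors $(Y^a)_{a\in F}$ *sorted* if

$$
Y^a(a)\ge Y^c(a)\quad\text{for every }a\in F\text{ and every }c\text{ in the subtree of }a.
$$

The next lemma combines the moving-knife selection rule (Dubins and Spanier, 1961) with the hook-length count for forests (Knuth, 1973).

**Lemma 5.** *If the $Y^a$ are independent and identically distributed, the family is sorted with probability at least $1/\prod_{a\in F}d_a$. If a sorted family has all its members in $\mathcal E$, then $Y^a(a)\prec Y^b(b)$ for every edge $a\to b$ of $F$.*

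*Proof.* Let $F$ have $m$ vertices. By exchangeability, it suffices to show that any $m$ labelled vectors have at least $m!/\prod_{a\in F}d_a$ sorted assignments to $F$. We use induction on $m$, the empty forest being trivial.

If $F$ is one tree, give its root a vector that maximizes the root's coordinate, and assign the others by induction. This gives the claim because the root has $d_a=m$. If $F$ has several trees, divide the vectors among them in all possible ways and apply induction to each tree. Multiplying by the multinomial coefficient gives the claim.

For the second statement, $Y^a(a)\prec Y^a(b)\le Y^b(b)$. ∎

## S3. Proof of Theorem 1

### S3.1. Step 1: Validity

Apply Lemma 3 with $\phi(k,l)=\operatorname{sgn}(k-l)$. Here $E(B)=2\gamma_I$ and $E(A_+)=2\eta^2+2\eta(\tau-\eta)=2\tau\eta$. Hence

$$
\gamma_I\le\tau\eta-E(B_-)/2. \tag{S1}
$$

Let $r_k=\sum_{l>k}p_{kl}$ be the mass of harmed units in row $k$, and let $t_k=p_{kk}$. The following classes of pairs of units are disjoint.

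- Both are harmed and lie in row $k$. Then $B=-2$.
- Both are harmed, one in row $k$ and one in row $k+1$. Then $B\le-1$.
- One is harmed and lies in row $k$, and the other lies in cell $(k,k)$ or $(k+1,k+1)$. Then $B\le-1$.

Therefore, in the notation of Lemma 4,

$$
E(B_-)\ge\sum_{k=0}^{J-2}\{2r_k^2+2r_kr_{k+1}+2r_k(t_k+t_{k+1})\}=\sum_{j=0}^{J-1}(\lambda_j^2+2\lambda_jt_j).
$$

We have $h=1-\tau$ and $t=\tau-\eta$. Thus $\alpha=(1-\gamma)/2$ and $\tau\eta=(1-\alpha)^2-t^2/4$. By (S1) and Lemma 4,

$$
\gamma_I\le(1-\alpha)^2-Q\le(1-\alpha)^2-\frac{\alpha^2}{1+n}=1-2\alpha+c_J\alpha^2=:\Phi(\alpha).
$$

This is (1). The function $\Phi$ is strictly decreasing on $[0,1]$, with $\Phi(0)=1$ and $\Phi(1)<0$. For $x\in[0,1]$, the solution of $\Phi(\alpha)=x$ is $\alpha_x=\{1-\ell_J(x)\}/2$. So $\gamma_I=x$ implies $\alpha\le\alpha_x$, that is, $\gamma\ge\ell_J(x)$.

### S3.2. Step 2: Sharpness

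**Construction.** Given $x\in[0,1]$, put

$$
\alpha=\alpha_x,\qquad h=\frac{n\alpha}{1+n},\qquad t=\frac{2\alpha}{1+n},\qquad \eta=1-h-t.
$$

Since $\Phi(\alpha)\ge0$, we have $1-\alpha\ge\alpha/\sqrt{1+n}\ge t/2$. Hence $\eta=1-\alpha-t/2\ge0$.

Choose $r_0,\ldots,r_{J-3}$ as follows, and set $r_{J-2}=0$. For odd $J$, let $r_k=h/n$ for even $k$ and $r_k=0$ for odd $k$. For $J=2m+2$, let

$$
r_{2i}=\frac{h(m-i)}{m(m+1)},\qquad r_{2i+1}=\frac{h(i+1)}{m(m+1)}\qquad(i=0,\ldots,m-1).
$$

In the odd case, $\lambda_j=h/n$ for $j\le J-2$. In the even case, for $j\le J-2$, we have $\lambda_j=h/(m+1)$ at even $j$ and $\lambda_j=h/m$ at odd $j$. In both cases $\sum r_k=h$ and $\frac12\sum\lambda_j^2=h^2/n$. Define

$$
p_{k,k+1}=r_k\quad(k\le J-3),\qquad p_{J-1,J-2}=\eta,\qquad p_{J-1,J-1}=t,
$$

with all other entries zero.

**Validation.** This probability matrix is rank preserving. It has $\tau=\eta+t$ and $\gamma=\eta-h=1-2\alpha=\ell_J(x)$.

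Row $J-1$ contributes $\tau(1-t)$ to $\gamma_I$. The other rows contribute

$$
-h\tau+\sum_{k,k'}r_kr_{k'}\operatorname{sgn}(k-k'-1)=-h\tau-\sum_k(r_k^2+r_kr_{k+1})=-h\tau-h^2/n.
$$

Hence $\gamma_I=\tau\eta-h^2/n=(1-\alpha)^2-t^2/4-h^2/n=\Phi(\alpha)=x$. ∎

## S4. Proof of Theorem 2

### S4.1. Step 1: Validity

Write $x\lhd y$ if $x_a\prec y_b$ for every edge $a\to b$. Let $U,V,Y,Y'$ be independent, with $U,V$ drawn from the product of the margins and $Y,Y'$ drawn from $p$. We claim that

$$
\pi_I=\mathrm{pr}(U\lhd U)\le\mathrm{pr}(U\lhd V)\le\mathrm{pr}(Y\lhd V)\le\mathrm{pr}(Y\lhd Y'). \tag{S2}
$$

For the first inequality, replace $U_c$ by $V_c$ on the right of $\lhd$, one arm $c$ at a time. Condition on the variables of all other arms. The edges leaving $c$ restrict its value to a lower interval $S$, and the edges entering $c$ restrict it to an upper interval $T$. No edge does both. Since

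$$
\mathrm{pr}(U_c\in S\cap T)\le\mathrm{pr}(U_c\in S)\,\mathrm{pr}(V_c\in T),
$$

the replacement cannot decrease the probability.

For fixed $y$, the set $\{x:x\lhd y\}$ is a product of lower intervals. For fixed $x$, the set $\{y:x\lhd y\}$ is a product of upper intervals. Lemma 1 therefore gives the other two inequalities in (S2).

By (S2) and the symmetry of $Y$ and $Y'$,

$$
2\pi_I-1\le\mathrm{pr}(Y\lhd Y',\ Y'\lhd Y)=\sum_{x,y}g(x,y), \tag{S3}
$$

where

$$
g(x,y)=p(x)p(y)\prod_{a\to b}1(x_a\prec y_b)\,1(y_a\prec x_b).
$$

The set $\{(u,v):u\prec v\}$ is closed under $\vee$ and $\wedge$. Thus every factor of $g$, and hence $g$ itself, is MTP2 in the $2K$ coordinates $(x,y)$. The same closure property, applied to $(x_a,y_b)$ and $(y_a,x_b)$, shows that $g(x,y)>0$ implies $x\vee y\in\mathcal E$ and $x\wedge y\in\mathcal E$.

Let $f=p\,1_{\mathcal E}$. Since $p$ is MTP2, we obtain $g(x,y)\le f(x\vee y)f(x\wedge y)$. By Lemma 2, the right side of (S3) is at most $\pi^2$. This proves (2).

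### S4.2. Step 2: Sharpness

Choose an arm $b$ with an incoming edge. List the arms so that all edges point forward, starting with the arms that have a directed path to $b$ and continuing with $b$ itself. The arm $a$ just before $b$ then has an edge to $b$.

Let $J\ge K$. Give the arms before $a$ strictly increasing constant outcomes at the bottom of the scale. Give the arms after $b$ strictly increasing constant outcomes at the top. On the remaining $J-K+2$ levels, give $(Y(b),Y(a))$ the extremal matrix of Proposition 2 with the desired value of $\pi$.

This distribution is rank preserving. Every comparison other than $a\to b$ holds with certainty, both under $p$ and under independence. Therefore

$$
\pi_I\ge\frac{1+\pi^2}{2}-\frac{1}{2(J-K+1)},
$$

which tends to the right side of (2). ∎

## S5. Proof of Theorem 3

### S5.1. Step 1: Validity

Place an independent copy $Y^a$ of $Y$ at each arm $a$. The *diagonal* $(Y^a(a))_a$ has independent coordinates with the given margins, so it belongs to $\mathcal E$ with probability $\pi_I$.

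For a set $S$ of arms, let $D_S$ be the event that the diagonal belongs to $\mathcal E$ and that $Y^a\notin\mathcal E$ exactly for $a\in S$. These events are disjoint, so

$$
\pi_I\ge\mathrm{pr}(D_\emptyset)+\sum_a\mathrm{pr}(D_{\{a\}})+\sum_{a\to b}\mathrm{pr}(D_{\{a,b\}}). \tag{S4}
$$

We may assume $\pi>0$. Let $Z$ be the copy at the root. Let $O$ be the event that $Z\notin\mathcal E$, while the other $K-1$ copies belong to $\mathcal E$ and form a sorted family. Applying Lemma 5 to the conditional distribution given $\mathcal E$ yields

$$
\mathrm{pr}(D_\emptyset)\ge\frac{\pi^K}{H},\qquad \mathrm{pr}(O)\ge\frac{K(1-\pi)\pi^{K-1}}{H}.
$$

The two right sides sum to the bound in (3). It remains to show that $\mathrm{pr}(O)$ is at most the two sums in (S4). We do so by moving $Z$ down the tree, as in the sift-down operation on a heap (Knuth, 1973).

**The path.** Suppose that $O$ occurs. Let $b_0$ be the root. Let $b_j$ be the child of $b_{j-1}$ with the largest diagonal value, breaking ties by label, and continue to a leaf $b_m$. For $j=1,\ldots,m$, put

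$$
z_j=Y^{b_j}(b_j),\qquad y_j=Y^{b_j}(b_{j-1}).
$$

Membership in $\mathcal E$, sortedness and the choice of path give, respectively,

$$
z_j\prec y_j,\qquad y_{j+1}\le z_j\ \ (j<m),\qquad Y^c(c)\le z_j\ \text{ for every child }c\text{ of }b_{j-1}. \tag{S5}
$$

Let $i\ge0$ be the smallest index such that $i=m$ or $z_{i+1}\prec Z(b_i)$.

**The rotation.** Move the copy at $b_j$ to $b_{j-1}$ for $j=1,\ldots,i$, and move $Z$ to $b_i$. The diagonal values at $b_0,\ldots,b_i$ become $y_1,\ldots,y_i,Z(b_i)$.

The new diagonal satisfies every edge except possibly $b_i\to b_{i-1}$. To see this, apply (S5) to each kind of edge.

- For $1\le j<i$, the edge $b_j\to b_{j-1}$ holds because $y_{j+1}\le z_j\prec y_j$.
- For $1\le j\le i$, the edge from a child $c\ne b_j$ to $b_{j-1}$ holds because $Y^c(c)\le z_j\prec y_j$.
- The edge from any child $c$ to $b_i$ holds because $Y^c(c)\le z_{i+1}\prec Z(b_i)$.
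- All remaining edges have unchanged values, and they hold by Lemma 5.

In a tree, the endpoint $b_i$ determines the path from the root. Thus, on the event $b_i=a$, the rotation is a fixed permutation of the copies. This permutation preserves their joint distribution.

**Case 1: $i=0$ or $Z(b_i)\prec y_i$.** The rotated family belongs to $D_{\{b_i\}}$. Hence, for each arm $a$,

$$
\mathrm{pr}(O,\text{ Case 1},\ b_i=a)\le\mathrm{pr}(D_{\{a\}}). \tag{S6}
$$

**Case 2: $i\ge1$ and $Z(b_i)\not\prec y_i$.** Write $a=b_i$, $b=b_{i-1}$, $z=z_i$ and $y=y_i$. The minimality of $i$ gives $z\not\prec Z(b)$. The rotated family has three properties.

1. The copy at $b$ has values $(z,y)$ in coordinates $(a,b)$.
2. The copy $Z$ at $a$ satisfies $Z(a)\not\prec y$ and $z\not\prec Z(b)$.
3. The other $K-2$ copies belong to $\mathcal E$. Their diagonal values, completed by $z$ at $a$ and $y$ at $b$, form a vector in $\mathcal E$.

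The third property holds because $z\prec y$ and because $z$ was the diagonal value at $a$ before the rotation.

For fixed $a,b,z,y$, let $\psi(z,y)$ be the probability that $K-2$ independent copies have the third property. Let $q$ be the probability mass function of $(Y(a),Y(b))$. By independence of the copies,

$$
\mathrm{pr}(O,\text{ Case 2},\ b_i=a)\le\sum_{z\prec y}\psi(z,y)\sum_{u:\,u\not\prec y}\ \sum_{w:\,z\not\prec w}q(z,y)\,q(u,w).
$$

Every term has $w\le z\le y\le u$. Total positivity of $q$ therefore gives

$$
q(z,y)\,q(u,w)\le q(z,w)\,q(u,y).
$$

Both $(z,w)$ and $(u,y)$ violate the edge $a\to b$. Summing over $u$ and $w$, we obtain

$$
\begin{aligned}
\mathrm{pr}(O,\text{ Case 2},\ b_i=a)
&\le\sum_{z\prec y}\psi(z,y)\,\mathrm{pr}\{Y\notin\mathcal E,\,Y(a)=z\}\,\mathrm{pr}\{Y\notin\mathcal E,\,Y(b)=y\}\\
&=\mathrm{pr}(D_{\{a,b\}}).
\end{aligned}\tag{S7}
$$

Summing (S6) over all arms and (S7) over all non-root arms proves (3).

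### S5.2. Step 2: Sharpness

Choose distinct ranks $\sigma(a)\in\{0,\ldots,K-1\}$ that increase along edges. Given $\pi$ and $m$, define $m+1$ types of units.

- Each type $s=0,\ldots,m-1$ has mass $\pi/m$ and outcomes $Y(a)=Ks+\sigma(a)$.
- Type $m$ has mass $1-\pi$ and outcomes $Y(a)=Km+K-1-\sigma(a)$.

This distribution is rank preserving, and $\mathrm{pr}(Y\in\mathcal E)=\pi$.

Under independence, each arm receives an independent type $S_a$. The edge $a\to b$ holds exactly when $S_a<S_b$ or $S_a=S_b<m$. In particular, if all edges hold, only the root can have type $m$.

As $m\to\infty$, the probability of a tie among types below $m$ tends to zero. A uniformly random ordering of a rooted forest increases along all edges with probability $1/\prod_a d_a$ (Knuth, 1973). Splitting according to whether the root has type $m$ gives

$$
\pi_I\to\frac{\pi^K}{H}+\frac{K(1-\pi)\pi^{K-1}}{H},
$$

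which is the bound in (3).

Finally, take this construction and that of Section S4.2 with the same $\pi$. Place all outcome levels of one above all those of the other. Every mixture of the two is then rank preserving and has the same $\pi$, while $\pi_I$ varies continuously with the mixing weight. Hence every value between the two bounds is attained or approached. Together with (2) and (3), this identifies the closure. ∎

## S6. Proofs of Corollary 1 and Propositions 1 and 2

*Proof of Corollary 1.* The function $\Phi$ of Section S3.1 is strictly decreasing, and $\Phi(1/2)=c_J/4$. Thus $\ell_J(x)=1-2\alpha_x$ has the sign of $x-c_J/4$. Both claims now follow from Theorem 1. ∎

*Proof of Proposition 1.* Define the nondecreasing functions

$$
f(k)=\frac{1(k\ge1)}{1-p_{0+}}-\frac{1(k=0)}{p_{0+}},\qquad
g(l)=\frac{1(l=J-1)}{p_{+,J-1}}-\frac{1(l\le J-2)}{1-p_{+,J-1}}.
$$

They have mean zero under the respective margins. For small $\varepsilon>0$, the matrix $p_{kl}=p_{k+}p_{+l}\{1+\varepsilon f(k)g(l)\}$ is therefore positive and has the given margins. It is TP2 because each $2\times2$ minor is a positive multiple of $\varepsilon\{f(k')-f(k)\}\{g(l')-g(l)\}$.

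Put $u=p_{J-1,+}/(1-p_{0+})$ and $v=p_{+0}/(1-p_{+,J-1})$, both of which lie in $(0,1)$. Under independence, the conditional means of $1+\operatorname{sgn}(k-l)$ on the four blocks are as follows.

| | $l\le J-2$ | $l=J-1$ |
|---|---|---|
| $k=0$ | $v$ | $0$ |
| $k\ge1$ | at least $2(u+v-uv)$ | $u$ |

The lower left entry uses the fact that, on this block, $k>l$ whenever $k=J-1$ or $l=0$. Hence

$$
\gamma-\gamma_I\le\varepsilon\{u+v-2(u+v-uv)\}=-\varepsilon\{u(1-v)+v(1-u)\}<0. \qquad∎
$$

*Proof of Proposition 2.* Apply Lemma 3 with $\phi(k,l)=1(l\prec k)-1/2$. Then $E(B)=2\pi_I-1$ and $E(A_+)=\pi^2$.

Two units that lie in the same row and both violate $l\prec k$ give $B=-1$. Violations can occur in $m$ rows, where $m=J-1$ for $\tau$ and $m=J$ for $\eta$. By Cauchy–Schwarz, $E(B_-)\ge(1-\pi)^2/m$. This proves both inequalities.

For equality in the first, take $p_{J-1,J-1}=\tau$ and $p_{k,k+1}=(1-\tau)/(J-1)$ for $k\le J-2$. For equality in the second, take $p_{10}=\eta$ and $p_{kk}=(1-\eta)/J$ for all $k$. Both matrices are rank preserving. In each, any two distinct cells of the support give $B=0$, so $E(B)=\pi^2-(1-\pi)^2/m$. ∎
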